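\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openquestion}[theorem]{Open Question}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\psos}{\preceq_{\sos}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Relaxed Tensor Norms Converge at a Dimension-Free Rate}
\author{Claude}
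\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kothari and Steinhardt showed that the sum-of-squares (SoS) relaxation of the largest $2t$th directional moment of a $\sigma$-Poincar\'e distribution has value at most $C_t\sigma^{2t}$. Later work gave bounds of the same kind for sub-Gaussian and log-concave distributions. We show that on all of these classes SoS \emph{computes} the moment: in every dimension, the degree-$\ell$ relaxation exceeds the true value by at most $C_t\sigma^{2t}/\sqrt{\ell}$. An error of order $1/\ell$ is unavoidable.

More generally, every polynomial inequality among the directional moments that holds on the unit sphere has an SoS proof of degree $O(1/\varepsilon^2)$, up to slack $\varepsilon$. As an application, the separation and error in robust clustering can be made to depend on the true moments of the components, with $\sigma$ entering only the running time and the sample size.

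The main tool is a decomposition theorem for pseudodistributions. We prove it by repeatedly gluing a pseudodistribution to a copy of itself through the pretty good measurement.
\end{abstract}

\section{Introduction}

Many algorithms for clustering and robust estimation begin by certifying that the data has small moments in every direction. Their accuracy is then governed by the bound that they can certify, which may be larger than the bound that is true. This paper is about the gap between the two.

Let $p$ be a distribution on $\R^d$ with mean $\mu$. Write $M_r=\E_{x\sim p}(x-\mu)^{\otimes r}$ and $M_r(v)=\E_{x\sim p}\ip{x-\mu,v}^r$. The injective norm of $M_{2t}$ and its degree-$\ell$ relaxation are defined by
\[
\|M_{2t}\|_{\inj}^{2t}=\max_{\|v\|=1}M_{2t}(v),\qquad
\|M_{2t}\|_{\sos_\ell}^{2t}=\max_{\xi}\ \pE_\xi M_{2t}(v),
\]
where $\xi$ ranges over degree-$\ell$ pseudodistributions on the unit sphere. The second quantity is computable in time $d^{O(\ell)}$. We call $p$ \emph{$\sigma$-Poincar\'e} if $\Var_p f\le\sigma^2\E_p\|\nabla f\|^2$ for all differentiable $f$. We call it \emph{$\sigma$-sub-Gaussian} if $\Pr[|\ip{x-\mu,v}|>z]\le 2e^{-z^2/2\sigma^2}$ for all unit $v$ and all $z\ge0$.

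Kothari and Steinhardt \cite{KS} proved that $\|M_{2t}\|_{\sos_{2t}}\le C_t\sigma$ for every $\sigma$-Poincar\'e distribution, and they used this to cluster mixtures at separation $k^{\gamma}$. Progress since then has enlarged the class of distributions. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} obtained the bound $O(\sigma\sqrt t)$ for sub-Gaussian distributions, and Storozhenko \cite{Sto} obtained $O(t)$ for isotropic log-concave ones. Each of these theorems compares the relaxation, up to a constant factor, with the \emph{worst} distribution in a class. They leave open how close it is to the moment of the distribution at hand.

\begin{center}
\emph{Does sum-of-squares approach the true injective norm at a rate that is independent of the dimension?}
\end{center}

For arbitrary distributions this is too much to ask. The problem is that of computing a $2\to2t$ norm, which has no constant-factor approximation in polynomial time under the exponential time hypothesis \cite{BBH}, and the known polynomial-time ratios are polynomially large \cite{HT}. General convergence theorems accordingly need large degree. It is proportional to $d$ for general forms \cite{FF}, and polynomial in the instance size for a $(1+\varepsilon)$-approximation of the $2\to4$ norm \cite{JWX}. Dimension-free rates are known for objectives of bounded Frobenius norm (see \cite{BKS,Miy}). However, even for a product distribution the cumulant tensors can have Frobenius norm of order $\sqrt d$.

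We show that the answer is yes for Poincar\'e, sub-Gaussian and log-concave distributions.

\subsection{Main Results and Applications}

\begin{theorem}\label{thm:main}
For every $t\ge1$ there is a constant $C_t$ such that the following holds. Let $p$ be a distribution on $\R^d$ that is $\sigma$-Poincar\'e or $\sigma$-sub-Gaussian, and let $\ell\ge2t$ be even. Then
\begin{equation}\label{eq:main}
\|M_{2t}\|_{\inj}^{2t}\ \le\ \|M_{2t}\|_{\sos_\ell}^{2t}\ \le\ \|M_{2t}\|_{\inj}^{2t}+\frac{C_t\sigma^{2t}}{\sqrt\ell}.
\end{equation}
Moreover, let $x_1,\dots,x_n$ be independent samples from $p$, let $0<\delta<1/2$, and suppose that
\begin{equation}\label{eq:samples}
n\ge C_t\,\ell\,\big(d+\log^2(n/\delta)\big)^t\log(2d/\delta).
\end{equation}
Then with probability at least $1-\delta$ the tensor $\hat M_{2t}=\frac1n\sum_i(x_i-\mu)^{\otimes2t}$ satisfies
\[
\Big|\,\|\hat M_{2t}\|_{\sos_\ell}^{2t}-\|M_{2t}\|_{\inj}^{2t}\Big|\le \frac{C_t\sigma^{2t}}{\sqrt\ell}.
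\]
\end{theorem}

The case $\ell=2t$ of \eqref{eq:main} is the bound of \cite{KS} and, apart from the value of $C_t$, that of \cite{DHPT}. We rely on those results for $\ell$ below a threshold depending on $t$, and we do not optimize $C_t$. What is new is that the error tends to zero uniformly in $d$. For fixed $t$, $\ell$ and $\delta$ the sample size is $O(d^t\log d)$, compared with $O((d\log d)^t)$ in \cite{KS}.

For log-concave distributions the guarantee becomes multiplicative.

\begin{corollary}[Log-Concave Distributions]\label{cor:lc}
Every log-concave distribution satisfies $\|M_{2t}\|_{\sos_\ell}\le(1+C_t/\sqrt\ell)\|M_{2t}\|_{\inj}$ for all even $\ell\ge2t$.
\end{corollary}

This corollary uses the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite[Theorem 1.1]{BKL}, which states that isotropic log-concave distributions are $O(1)$-Poincar\'e. After a linear change of variables, it lets us apply Theorem~\ref{thm:main} with $\sigma=O(\|M_2\|_{\op}^{1/2})=O(\|M_{2t}\|_{\inj})$. Nothing else in the paper depends on it.

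\paragraph{All inequalities among moments.}
Theorem~\ref{thm:main} follows from a stronger statement. Directional moments cannot tell a pseudodistribution from a true distribution.

\begin{theorem}\label{thm:all}
For every $q$ there is a constant $C_q$ such that the following holds. Let $p$ be $\sigma$-Poincar\'e or $\sigma$-sub-Gaussian. For every pseudodistribution $\xi$ on the sphere of degree $\ell\ge C_q$, there is a probability distribution $\nu$ on the sphere such that
\[
\Big|\pE_\xi\prod_iM_{r_i}(v)-\E_{v\sim\nu}\prod_iM_{r_i}(v)\Big|\le\frac{C_q\,\sigma^{\sum_i r_i}}{\sqrt\ell}
\qquad\text{whenever }\sum_ir_i\le q.
\]
\end{theorem}

For instance, let $\sigma=1$ and let $P$ be any polynomial with $P(M_2(v),\dots,M_r(v))\ge0$ on the sphere. By duality, $P(M_2(v),\dots,M_r(v))\ge-\varepsilon$ has an SoS proof of degree $O_P(1/\varepsilon^2)$. This covers lower bounds on moments and bounds on skewness, as well as upper bounds on even moments.

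The polynomial dependence on $1/\varepsilon$ cannot be removed.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for every even $\ell\ge4$, some isotropic distribution that is both $O(1)$-Poincar\'e and $O(1)$-sub-Gaussian has $\|M_4\|_{\sos_\ell}^4\ge\|M_4\|_{\inj}^4+c/\ell$.
\end{theorem}

\paragraph{Applications.}
In the mixture learning result of \cite{KS}, both the separation and the error are proportional to $C_t\sigma$. We can replace this by the true moment bound, which may be arbitrarily smaller.

\begin{corollary}[Clustering at the Scale of the True Moments]\label{cor:cluster}
There are absolute constants $c,C>0$ such that the following holds. Let each of $p_1,\dots,p_k$ be $\sigma$-Poincar\'e or $\sigma$-sub-Gaussian, with $\|M_{2t}(p_a)\|_{\inj}\le B$. Suppose their means are at pairwise distance at least $\Delta\ge CB\alpha^{-1/t}$. Let $\ell\ge C_t(1+\sigma/B)^{4t}$ be even.

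Suppose that among $n$ given points, at most $\varepsilon n$ are arbitrary, where $\varepsilon\le c\alpha$, and the rest are independent samples from the $p_a$. Suppose also that the number of samples from each $p_a$ is at least $\alpha n$ and satisfies \eqref{eq:samples} with $\delta/k$ in place of $\delta$. Then an algorithm running in time $(nd)^{O(\ell)}$ finds, with probability at least $1-\delta$, the sample mean of every component up to error
\[
CB\Big(\frac{\varepsilon+(8B/\Delta)^{2t}}{\alpha}\Big)^{1-1/(2t)}.
\]
\end{corollary}

\subsection{Proof Sketch and Technical Contributions}

Consider $t=2$ and an isotropic Poincar\'e distribution. On the sphere, $M_4(v)=3+\kappa_4(v)$, where $\kappa_4$ is the fourth cumulant tensor. Write $\kappa_4(v)=\ip{Y(v),vv^\top}$, where $Y(v)$ is the matrix with entries $v^\top K_{ij}v$ and $K_{ij}=\kappa_4(e_i,e_j,\cdot,\cdot)$. The Poincar\'e inequality gives $\sum_{ij}K_{ij}^2\preceq O(1)\cdot I$. If $Y(v)$ were nearly constant under our pseudodistribution, the objective would be close to a polynomial of bounded Frobenius norm, and global correlation rounding \cite{BRS,BKS} would apply.

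Our main technical contribution, Theorem~\ref{thm:fix}, says that this can always be arranged. Every pseudodistribution of degree $O(L)$ is a mixture of lower-degree pseudodistributions under which $Y$ has average total variance $O(1/L)$.

To see the difficulty, view the pseudodistribution as supplying $L$ extra copies of $v$, as in the symmetric extensions of \cite{DPS}. With very many copies we could estimate $Y(v)$ by measuring them one at a time, and then condition on the result. The number of copies this needs depends on $d$, and we have only $L$. So we manufacture more. We take two independent copies of the whole system and spend a quarter of the variables of each on coupling them, so that their values of $Y$ agree up to $O(1/\sqrt L)$. This leaves $3L/2$ variables. We repeat the step as often as we like. The errors form a geometric series, so their sum does not depend on the number of steps, or on $d$.

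The coupling is the pretty good measurement \cite{HW}. Its near-optimality is due to Barnum and Knill \cite{BK}, with a mean-square version in \cite{MLW}. Lin and de Wolf \cite{LdW} used the fact that this one measurement is nearly optimal for many quantities at once, and we use it in the same way. Extensions have also been lengthened, one system at a time, by recovery maps \cite{LW}. As far as we know, the iteration with summable errors is new.

The second ingredient is to express moments through tensors to which the decomposition applies. For Poincar\'e distributions we use the tensors $F_r$ of \cite{KS}. For sub-Gaussian distributions we add the comparison theorem of van Handel \cite{vH} and a martingale coupling of Hua, Song and Tudose \cite{HST}. Chen and Sanz-Alonso \cite{CS} have used such a coupling to bound sample moment tensors in Frobenius norm.

\subsection{Open Problems}

Our upper and lower bounds on the rate differ by a square.

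\begin{openquestion}
For each $t\ge 2$, what is the optimal rate in \eqref{eq:main}, between $1/\ell$ and $1/\sqrt\ell$?
\end{openquestion}

The degree that we need is at least exponential in $t$. This matters for clustering with $t\approx\log k$.

\begin{openquestion}
Does degree $\mathrm{poly}(t,1/\varepsilon)$ suffice to give $\|M_{2t}\|_{\sos_\ell}\le\|M_{2t}\|_{\inj}+\varepsilon\sigma$?
\end{openquestion}

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_F$ for that of a matrix or tensor. For a symmetric tensor $T$ of order $m$, we write $T(v)=\ip{T,v^{\otimes m}}$, and $T(u,\cdot)$ and $T(u,u,\cdot)$ for its partial contractions. Its \emph{slice norm} is
\[
\|T\|_{\mathrm{sl}}=\max_{\|u\|=1}\|T(u,\cdot)\|_F.
\]
For $m=2$ this is the operator norm. Constants may change from line to line and never depend on $d$. Statements labelled Fact are quoted from the literature.

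\subsection{Pseudodistributions on Products of Spheres}

Let $z_1,\dots,z_s$ be variables ranging over the unit sphere of $\R^d$. We identify polynomials that agree on the product of the spheres. For even $D_1,\dots,D_s$, a \emph{pseudodistribution of degrees $(D_1,\dots,D_s)$} is a linear functional $\pE$ on the polynomials of degree at most $D_a$ in each $z_a$. It must satisfy $\pE1=1$, and $\pE f^2\ge0$ for every $f$ of \emph{half degree}, meaning degree at most $D_a/2$ in each $z_a$. For $s=1$ this is the usual definition.

For a vector $Z$ of polynomials of half degree, $(\pE\|Z\|^2)^{1/2}$ is a seminorm, and we put $\Var Z=\pE\|Z-\pE Z\|^2$. We write $f\psos h$ if $h-f$ is a sum of squares of polynomials of half degree.

\subsection{Basic Sum-of-Squares Facts}

Inequalities between sums of squares may be multiplied when the degree permits. Lagrange's identity gives $\ip{a,b}^2\psos\|a\|^2\|b\|^2$. A matrix inequality $H\preceq H'$ gives $\phi^\top H\phi\psos\phi^\top H'\phi$ for every vector $\phi$ of half degree. We also have
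\begin{equation}\label{eq:bounded}
\text{for every $f$ in the domain of $\pE$ there is $R<\infty$ with }-R\psos f\psos R.
\end{equation}
Indeed, a monomial factors as $hh'$ with $h,h'$ monomials of half degree, and $\pm2hh'\psos h^2+h'^2$. Moreover $h^2\psos1$, because $h^2$ is one term in the expansion of a product of powers of the $\|z_a\|^2$.

Mixtures and marginals of pseudodistributions are pseudodistributions. So are independent products, since a Kronecker product of positive semidefinite matrices is positive semidefinite. If $w$ is a square and $\pE w>0$, the \emph{reweighting} $f\mapsto\pE[wf]/\pE w$ is a pseudodistribution in the remaining degrees. If $\pE w=0$, then $\pE[wf]=0$ for all such $f$ by \eqref{eq:bounded}, so these weights can be ignored.

A \emph{test vector} is a random $g\in\R^d$ with independent entries equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. It takes finitely many values, and its moments up to order four are those of a standard Gaussian. In particular, for unit $x$,
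\begin{equation}\label{eq:test}
\E\ip{g,x}^2=1,\qquad \E\big[\ip{g,x}^2gg^\top\big]=I+2xx^\top.
\end{equation}

\section{Poincar\'e and Sub-Gaussian Distributions}

This section isolates the structure of moment polynomials that the rounding argument will use.

\begin{definition}[Tame Forms]\label{def:tame}
A \emph{tame form} of degree $q$ is a polynomial
\[
G(v)=\E_\omega\Big[\ip{A_\omega,v^{\otimes r}}\prod_{a=1}^sT_{a,\omega}(v)\Big],\qquad q=r+m_1+\dots+m_s,\quad r,s\ge0,
\]
where the random tensors $A_\omega$ and $T_{a,\omega}$, which may be dependent, satisfy the following.
\begin{itemize}
\item $A_\omega$ has order $r$, and $\E_\omega\ip{A_\omega,U}^2\le\|U\|_F^2$ for every $U$.
\item $T_{a,\omega}$ is symmetric of order $m_a\ge2$, takes finitely many values, and has slice norm at most $1$.
\end{itemize}
\end{definition}

A product of two tame forms is tame. To see this, draw $\omega$ and $\omega'$ independently and note that the second moment matrix of $A_\omega\otimes A'_{\omega'}$ is a Kronecker product. Our goal in this section is Lemma~\ref{lem:tame}, which writes moments as combinations of tame forms. We need four known results.

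\begin{fact}[\cite{BL}]\label{fact:conc}
If $X$ is $1$-Poincar\'e and $f$ is $1$-Lipschitz, then $\Pr[|f(X)-\E f(X)|\ge z]\le6e^{-z}$.
\end{fact}

\begin{fact}[\cite{BE}]\label{fact:be}
A distribution with density $e^{-\psi}$, where $\nabla^2\psi\succeq I$, is $1$-Poincar\'e.
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{vH}}]\label{fact:vh}
There is an absolute constant $c_*$ such that if $X$ is centered and $1$-sub-Gaussian and $W\sim N(0,I)$, then $\E f(X)\le\E f(c_*W)$ for all convex $f$.
\end{fact}

\begin{fact}[{\cite[Proposition 3.3]{HST}}]\label{fact:hst}
Let $X$ be centered and finitely supported, and let $W\sim N(0,I)$. Suppose that $\E f(X)\le\E f(W/2)$ for all convex $f$. Then there is a coupling with $\E[W\mid X]=X$ in which every conditional law of $W$ given $X$ has a smooth, positive, log-concave density with respect to $N(0,I)$.
\end{fact}

For a centered $W$ with all moments finite, define symmetric tensors $\kappa_m(W)$ and $F_r(w)$ by the following formal power series in $\theta$:
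\[
\Lambda_W(\theta)=\log\E e^{\ip{\theta,W}}=\sum_{m\ge2}\frac{\ip{\kappa_m(W),\theta^{\otimes m}}}{m!},
\qquad
e^{\ip{\theta,w}-\Lambda_W(\theta)}=\sum_{r\ge0}\frac{\ip{F_r(w),\theta^{\otimes r}}}{r!}.
\]
The $\kappa_m$ are the cumulants. The $F_r$ are the Appell polynomials, which are the tensors used in \cite{KS}. The first bound below is theirs, with an explicit constant. Estimates of this type also appear in work on the KLS conjecture, such as \cite{BaK}.

\begin{lemma}\label{lem:appell}
If $W$ is centered and $1$-Poincar\'e, then
\[
\E\ip{F_r(W),U}^2\le(r!)^2\|U\|_F^2\quad(r\ge0),\qquad \|\kappa_m(W)\|_{\mathrm{sl}}\le(m-1)!\quad(m\ge2).
\]
\end{lemma}

\begin{proof}
All moments are finite by Fact~\ref{fact:conc}. We may assume that $U$ is symmetric. The generating function gives $F_0=1$ and, for $r\ge1$,
\[
\E F_r(W)=0,\qquad \partial_{w_i}\ip{F_r(w),U}=r\ip{F_{r-1}(w),U(e_i,\cdot)}.
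\]
By the Poincar\'e inequality, $\E\ip{F_r,U}^2\le r^2\sum_i\E\ip{F_{r-1},U(e_i,\cdot)}^2$. The first bound follows by induction.

Next, compare coefficients in $\E[\ip{u,W}e^{\ip{\theta,W}-\Lambda_W(\theta)}]=\ip{u,\nabla\Lambda_W(\theta)}$. This gives $\kappa_m(u,\cdot)=\E[\ip{u,W}F_{m-1}(W)]$. Pair both sides with $U$, and use Cauchy--Schwarz, the first bound, and $\E\ip{u,W}^2\le\|u\|^2$.
\end{proof}

\begin{lemma}\label{lem:tame}
Let $X$ be centered. Suppose that $X$ is $1$-Poincar\'e or satisfies the hypotheses of Fact~\ref{fact:hst}. Then $M_q(v)=\E\ip{X,v}^q$ is a linear combination of $O_q(1)$ tame forms of degree $q$, with coefficients of size $O_q(1)$.
\end{lemma}

\begin{proof}
In the first case put $W=X$. In the second, take the coupling from Fact~\ref{fact:hst}. Let $Z=W-X$. In both cases $W$ is centered and $1$-Poincar\'e, and the conditional law of $Z$ given $X$ is one of finitely many centered $1$-Poincar\'e laws. (In the second case this is Fact~\ref{fact:be}.) As formal power series, $\E[e^{\ip{\theta,W}}\mid X]=e^{\ip{\theta,X}+\Lambda_{Z\mid X}(\theta)}$. Therefore
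\begin{align*}
\E e^{\ip{\theta,X}}
&=\E\Big[e^{\ip{\theta,W}-\Lambda_W(\theta)}\cdot e^{\Lambda_W(\theta)-\Lambda_{Z\mid X}(\theta)}\Big]\\
&=\E\Big[\sum_{r\ge0}\ip{F_r(W)/r!,\theta^{\otimes r}}\cdot\exp\Big(\sum_{m\ge2}\frac2m\,T_{m,X}(\theta)\Big)\Big],
\end{align*}
where $T_{m,X}=(\kappa_m(W)-\kappa_m(Z\mid X))/(2(m-1)!)$. By Lemma~\ref{lem:appell}, the tensors $F_r(W)/r!$ and $T_{m,X}$ meet the conditions of Definition~\ref{def:tame} with $\omega=(X,W)$. Expand the exponential and compare the terms of degree $q$.
\end{proof}

\section{Decomposing Pseudodistributions}

We now prove the main technical result. It concerns pseudodistributions only, and makes no reference to the data.

\begin{theorem}\label{thm:fix}
Let $K_1,\dots,K_m$ be symmetric $d\times d$ matrices with $\sum_iK_i^2\preceq I$, and let $Y(v)=(v^\top K_iv)_{i\le m}$. Let $D\ge4$ be even, let $L\ge4$, and let $\xi$ be a pseudodistribution on the sphere of degree $D+4L$. Then the restriction of $\xi$ to degree $D$ is a finite mixture $\sum_\zeta\pi_\zeta\,\zeta$ of degree-$D$ pseudodistributions with
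\[
\sum_\zeta\pi_\zeta\Var_\zeta Y\le\frac{1100}{L}.
\]
\end{theorem}

The hypothesis enters through the following inequalities of degree $4$:
\begin{equation}\label{eq:Ybound}
\|Y(x)\|^2\psos\sum_i\|K_ix\|^2\psos1.
\end{equation}

\subsection{Gluing Two Copies}

\begin{lemma}\label{lem:glue}
Let $\pE$ be a pseudodistribution on two disjoint groups of variables $x$ and $y$. Let $\phi(x)$ be a vector of polynomials of half degree with $\|\phi(x)\|^2=1$. Then there is a pseudodistribution $\pE^*$ on $(y,y')$, with the same degree in each variable as before, such that:
\begin{enumerate}
\item both marginals of $\pE^*$ equal the $y$-marginal of $\pE$;
\item for every $f(y)$ of half degree and every symmetric matrix $H$,
\[
\pE^*\big(f(y)-f(y')\big)^2\le2\,\pE\big\|H\phi(x)-f(y)\phi(x)\big\|^2.
\]
\end{enumerate}
\end{lemma}

The point is that $\pE^*$ depends on neither $f$ nor $H$. We may therefore use it for many matrices $H$ that do not commute.

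\begin{proof}
For a polynomial $f(y)$, let $\rho_f=\pE[f(y)\phi(x)\phi(x)^\top]$, and let $\rho=\rho_1\succeq0$. Negative powers of $\rho$ are taken on its range, and $\Pi$ denotes the projection onto that range. By \eqref{eq:bounded} we have $-R\rho\preceq\rho_f\preceq R\rho$ for some $R$, so $\rho_f=\Pi\rho_f\Pi$.

Take an independent copy $(x',y')$ and define
\[
\pE^*h(y,y')=(\pE\otimes\pE)\Big[\big(\phi(x)^\top\rho^{-1/2}\phi(x')\big)^2\,h(y,y')\Big].
\]
This functional is nonnegative on squares, because the weight is the square of a polynomial of half degree in the other variables. Expanding the weight gives
\[
\pE^*[f(y)f'(y')]=\tr\big(\rho^{-1/2}\rho_f\,\rho^{-1/2}\rho_{f'}\big).
\]
For $f'=1$ the right side is $\tr(\rho_f\Pi)=\tr\rho_f=\pE f$. By symmetry this proves the first claim, including $\pE^*1=1$.

For the second claim, put $U=\rho^{-1/4}\rho_f\rho^{-1/4}$ and $V=\rho^{1/4}H\rho^{1/4}$. Then $\ip{U,V}=\tr(\rho_fH)$. By Cauchy--Schwarz, $\|V\|_F^2=\ip{H\rho^{1/2},\rho^{1/2}H}\le\tr(\rho H^2)$. Hence
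\[
\pE^*[f(y)f(y')]=\|U\|_F^2\ge2\ip{U,V}-\|V\|_F^2\ge2\tr(\rho_fH)-\tr(\rho H^2).
\]
Together with the first claim, this gives
\[
\pE^*(f(y)-f(y'))^2\le2\big(\pE f^2-2\tr(\rho_fH)+\tr(\rho H^2)\big)=2\,\pE\|H\phi-f\phi\|^2.\qedhere
\]
\end{proof}

\subsection{Lengthening an Extension}

Fix $\xi$, $D$ and $Y$ as in Theorem~\ref{thm:fix}. An \emph{extension of length $N$} is a pseudodistribution on $(v,x_1,\dots,x_N)$ of degrees $(D,4,\dots,4)$ that is invariant under permutations of the $x_a$, and whose $v$-marginal is the restriction of $\xi$ to degree $D$. For $S\subseteq[N]$, write $\bar Y_S=\frac1{|S|}\sum_{a\in S}Y(x_a)$. The \emph{error} of the extension is $(\pE\|Y(v)-\bar Y_{[N]}\|^2)^{1/2}$.

\begin{lemma}\label{lem:lengthen}
If there is an extension of length $N\ge4$ with error $e$, then there is one of length at least $3N/2$ with error at most $e+6/\sqrt N$.
\end{lemma}

\begin{proof}
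Split $[N]$ into a set $J$ of size $j=\lfloor N/4\rfloor\ge N/8$ and its complement $S$. Let $\beta=\pE\|Y(x_1)\|^2-\pE\ip{Y(x_1),Y(x_2)}$. By \eqref{eq:Ybound} and Cauchy--Schwarz, $\beta\le2$. Permutation invariance gives $\pE\|\sum_ac_aY(x_a)\|^2=\beta\sum_ac_a^2$ whenever $\sum_ac_a=0$. Since $\bar Y_S-\bar Y_{[N]}=\frac jN(\bar Y_S-\bar Y_J)$, we obtain
\begin{equation}\label{eq:exch}
\pE\|\bar Y_S-\bar Y_J\|^2\le\frac4j,\qquad \pE\|\bar Y_S-\bar Y_{[N]}\|^2\le\frac1{4j}.
\end{equation}

Apply Lemma~\ref{lem:glue} with $x=(x_a)_{a\in J}$, $\phi=\bigotimes_{a\in J}x_a$ and $y=(v,(x_a)_{a\in S})$. For the $i$th coordinate, take $f_i=\bar Y_{S,i}$ and $H_i=\frac1j\sum_{a\in J}K_i^{(a)}$, where $K_i^{(a)}$ acts as $K_i$ on the $a$th tensor factor and as the identity on the others. On the product of spheres, $\phi^\top H_i\phi=\bar Y_{J,i}$. Also $\ip{K_i^{(a)}\phi,K_i^{(b)}\phi}$ equals $Y_i(x_a)Y_i(x_b)$ if $a\ne b$, and $\|K_ix_a\|^2$ if $a=b$. Thus
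\[
\|H_i\phi-f_i\phi\|^2=(\bar Y_{S,i}-\bar Y_{J,i})^2+\frac1{j^2}\sum_{a\in J}\big(\|K_ix_a\|^2-Y_i(x_a)^2\big).
\]
Let $\bar Y_S'$ be the second copy of $\bar Y_S$. Summing over $i$ and using \eqref{eq:Ybound} and \eqref{eq:exch},
\begin{equation}\label{eq:close}
\pE^*\|\bar Y_S-\bar Y_S'\|^2\le2\Big(\frac4j+\frac1j\Big)=\frac{10}j.
\end{equation}

Discard $v'$ from $\pE^*$. What remains is $v$, with its original marginal, and $2|S|\ge3N/2$ variables of degree $4$. The average of $Y$ over these variables is $\frac12(\bar Y_S+\bar Y_S')$, and
\[
Y(v)-\tfrac12(\bar Y_S+\bar Y_S')=\big(Y(v)-\bar Y_S\big)+\tfrac12\big(\bar Y_S-\bar Y_S'\big).
\]
The first term depends only on $y$, so it has the same seminorm under $\pE^*$ as under $\pE$. By \eqref{eq:exch} this is at most $e+1/(2\sqrt j)$. By \eqref{eq:close} the second term has seminorm at most $\sqrt{10}/(2\sqrt j)$. The total is at most $e+6/\sqrt N$. Finally, average over all permutations of the $2|S|$ variables. This changes neither the $v$-marginal nor the error.
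\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
Setting $x_1=\dots=x_L=v$ in $\xi$ gives an extension of length $L$ with error $0$. By iterating Lemma~\ref{lem:lengthen}, we obtain extensions of arbitrarily large length $N$ with error at most
\[
\frac6{\sqrt L}\sum_{i\ge0}(2/3)^{i/2}\le\frac{33}{\sqrt L}.
\]
We now measure the $x_a$. Let $\mathbf g=(g_1,\dots,g_N)$ be independent test vectors, and put
\[
w_{\mathbf g}=\prod_{a=1}^N\ip{g_a,x_a}^2,\qquad
\hat Y(g)=\tfrac12\big(g^\top K_ig-\tr K_i\big)_{i\le m},\qquad
y_{\mathbf g}=\frac1N\sum_{a=1}^N\hat Y(g_a).
\]
By \eqref{eq:test}, $\E w_{\mathbf g}=1$ and $\E[\ip{g,x}^2\hat Y(g)]=Y(x)$. Expanding the square therefore gives
\[
\E_{\mathbf g}\big[w_{\mathbf g}\|Y(v)-y_{\mathbf g}\|^2\big]
=\|Y(v)-\bar Y_{[N]}\|^2+\frac1{N^2}\sum_{a=1}^N\Big(\E_g\big[\ip{g,x_a}^2\|\hat Y(g)\|^2\big]-\|Y(x_a)\|^2\Big).
\]
The pseudoexpectation of the right side is at most $33^2/L+\max_g\|\hat Y(g)\|^2/N$. This is below $1100/L$ once $N$ is large enough.

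Let $\zeta_{\mathbf g}$ be the $v$-marginal of the extension reweighted by $w_{\mathbf g}$, and give it weight $\pi_{\mathbf g}=\Pr[\mathbf g]\cdot\pE w_{\mathbf g}$. Since $\E w_{\mathbf g}=1$, this mixture is the restriction of $\xi$. Since $\Var_{\zeta_{\mathbf g}}Y\le\pE_{\zeta_{\mathbf g}}\|Y-y_{\mathbf g}\|^2$, the theorem follows.
\end{proof}

\subsection{Reducing the Covariance}

We also need a standard form of global correlation rounding \cite{BRS,BKS}, and we include its proof. Write $u_\zeta=\pE_\zeta v$ and $\Gamma_\zeta=\pE_\zeta(v-u_\zeta)(v-u_\zeta)^\top$. Note that $\Gamma_\zeta\succeq0$ and $\|u_\zeta\|^2+\tr\Gamma_\zeta=1$.

\begin{lemma}\label{lem:gcr}
Let $D\ge2$ be even. The restriction to degree $D$ of a pseudodistribution of degree $D+2L$ is a finite mixture $\sum_\zeta\pi_\zeta\,\zeta$ of degree-$D$ pseudodistributions with $\sum_\zeta\pi_\zeta\|\Gamma_\zeta\|_F^2\le2/L$.
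\end{lemma}

\begin{proof}
For a test vector $g$, let $w_g=\frac12(1+\ip{g,v})^2$. By \eqref{eq:test},
\[
\E w_g=1,\qquad\E[w_g\,g]=v,\qquad\E[w_g\,gg^\top]=I+vv^\top.
\]
Given a pseudodistribution with mean $u$ and covariance $\Gamma$, split it into its reweightings by $w_g$, with weights $\pi_g=\Pr[g]\cdot\pE w_g$. This costs degree $2$. Let $u_g$ be the new means. Then
\[
\sum_g\pi_g\ip{u_g-u,\Gamma g}=\pE\ip{v-u,\Gamma v}=\|\Gamma\|_F^2,
\qquad
\sum_g\pi_g\|\Gamma g\|^2=\|\Gamma\|_F^2+\pE\|\Gamma v\|^2\le2\|\Gamma\|_F^2.
\]
By Cauchy--Schwarz, $\sum_g\pi_g\|u_g\|^2-\|u\|^2=\sum_g\pi_g\|u_g-u\|^2\ge\frac12\|\Gamma\|_F^2$. Repeat this on every component for $L$ rounds. The average squared norm of the mean stays in $[0,1]$. So at the start of some round, the average of $\|\Gamma\|_F^2$ is at most $2/L$.
\end{proof}

\section{Certifying the True Injective Norm}

The goal of this section is the following rounding theorem. We deduce Theorems~\ref{thm:main} and~\ref{thm:all} from it at the end.

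\begin{theorem}\label{thm:round}
Let $G_1,\dots,G_N$ be tame forms of degree at most $q$, where $q\ge2$. For every pseudodistribution $\xi$ of degree $\ell\ge4q+48$, there is a probability distribution $\nu$ on the sphere with
\[
|\pE_\xi G_i-\E_\nu G_i|\le C_q\sqrt{N/\ell}\qquad\text{for all }i.
\]
\end{theorem}

\subsection{Rounding a Single Component}

Fix a tame form $G$ of degree $q$, written as in Definition~\ref{def:tame}. Fix a pseudodistribution $\zeta$ of degree at least $\max(2q,4)$, with mean $u$ and covariance $\Gamma$. Define
\begin{gather*}
b_\omega(v)=\ip{A_\omega,v^{\otimes r}},\qquad
Y_{a,\omega}(v)=T_{a,\omega}(v,v,\cdot),\qquad
y_{a,\omega}=\pE_\zeta Y_{a,\omega},\\
c_{a,\omega}=\ip{y_{a,\omega},u^{\otimes(m_a-2)}},\qquad
G^*=\E_\omega\Big[b_\omega(u)\prod_ac_{a,\omega}\Big].
\end{gather*}
Put $\gamma=\|\Gamma\|_F\le1$ and $\tau^2=\sum_a\E_\omega\Var_\zeta Y_{a,\omega}$. In this subsection $O(\cdot)$ hides constants that depend only on $q$. We will show that both $\zeta$ and a normalized Gaussian give $G$ a value close to $G^*$.

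The entries of $Y_{a,\omega}(v)$ are $v^\top K_Iv$, where $I$ ranges over $[d]^{m_a-2}$ and $K_I=T_{a,\omega}(\cdot,\cdot,e_I)$. For every vector $z$ we have $\sum_I\|K_Iz\|^2=\|T_{a,\omega}(z,\cdot)\|_F^2\le\|z\|^2$. That is,
\begin{equation}\label{eq:slices}
\Big\|\sum_IK_I^2\Big\|_{\op}\le1.
\end{equation}
By \eqref{eq:Ybound}, $\|Y_{a,\omega}(v)\|_F^2\psos1$, and so $\|y_{a,\omega}\|_F\le1$.

\begin{lemma}\label{lem:pseudo}
$\pE_\zeta G=G^*+O(\gamma+\tau)$.
\end{lemma}

\begin{proof}
In the definition of $G$, replace the factors $T_{a,\omega}(v)=\ip{Y_{a,\omega}(v),v^{\otimes(m_a-2)}}$ by $\ip{y_{a,\omega},v^{\otimes(m_a-2)}}$, one at a time. A factor $h$ of either kind satisfies $h^2\psos1$ in degree $2m_a$. Also $\E_\omega b_\omega(v)^2\psos1$ in degree $2r$. By Cauchy--Schwarz for $\E_\omega\pE_\zeta$, the $a$th replacement changes the value by at most $(\E_\omega\Var_\zeta Y_{a,\omega})^{1/2}$. Hence, with $q'=q-2s$ and $y_\omega=\bigotimes_ay_{a,\omega}$,
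\[
\pE_\zeta G=\ip{Q,\pE_\zeta v^{\otimes q'}}+O(\tau),\qquad\text{where }Q=\E_\omega[A_\omega\otimes y_\omega].
\]
The condition on $A_\omega$ implies that $\|\E_\omega[h_\omega A_\omega]\|_F^2\le\E_\omega h_\omega^2$ for every scalar random variable $h_\omega$. Applying this to each entry of $y_\omega$ gives $\|Q\|_F\le1$. Since $G^*=\ip{Q,u^{\otimes q'}}$, it remains to show that $\|\pE_\zeta v^{\otimes q'}-u^{\otimes q'}\|_F=O(\gamma)$.

Write $v=u+w$ and expand. The terms with exactly one factor $w$ have pseudoexpectation zero. A term with $i\ge2$ factors $w$ contributes at most $\|\pE_\zeta w^{\otimes i}\|_F$. Let $w'$ be an independent copy of $w$. From $\|w\|^2\psos4$ we get $h^2\psos1$ for $h=\ip{w,w'}/4$. Thus $h^{i-2}\psos\frac12(1+h^{2i-4})\psos1$, and
\[
\|\pE_\zeta w^{\otimes i}\|_F^2=(\pE_\zeta\otimes\pE_\zeta)\ip{w,w'}^i\le4^{i-2}(\pE_\zeta\otimes\pE_\zeta)\ip{w,w'}^2=4^{i-2}\gamma^2.\qedhere
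\]
\end{proof}

\begin{lemma}\label{lem:gauss}
If $x\sim N(u,\Gamma)$, then $\E G(x/\|x\|)=G^*+O(\gamma)$.
\end{lemma}

\begin{proof}
Since $\E\|x\|^2=1$, the vector $x$ is almost surely nonzero, and every moment of $\|x\|$ of order $O(1)$ is $O(1)$. For polynomials $f,h$, the Gaussian covariance identity states that $\Cov(f(x),h(x))=\int_0^1\E\ip{\Gamma\nabla f(x),\nabla h(x_\lambda)}\,d\lambda$, where $x_\lambda$ is a $\lambda$-correlated copy of $x$. Therefore
\begin{equation}\label{eq:cov}
|\Cov(f(x),h(x))|\le\big(\E\|\Gamma\nabla f(x)\|^2\big)^{1/2}\big(\E\|\nabla h(x)\|^2\big)^{1/2}.
\end{equation}

\emph{Step 1: the factors are nearly uncorrelated.}
A symmetric tensor of order $m$ and slice norm at most $1$ satisfies $|T(x)|\le\|x\|^m$ and $\|\nabla T(x)\|\le m\|x\|^{m-1}$. The condition on $A_\omega$ gives
\[
\E_\omega b_\omega(x)^2\le\|x\|^{2r},\qquad \E_\omega\ip{\nabla b_\omega(x),z}^2\le r^2\|x\|^{2r-2}\|z\|^2.
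\]
Summing the second bound over the rows $z$ of $\Gamma$ gives $\E_\omega\E_x\|\Gamma\nabla b_\omega(x)\|^2=O(\gamma^2)$. Also $\E_x\|\Gamma\nabla T_{a,\omega}(x)\|^2=O(\gamma^2)$ for every $\omega$. We use \eqref{eq:cov} to split off first $b_\omega$ and then each $T_{a,\omega}$, and obtain
\[
\E G(x)=\E_\omega\Big[\E_xb_\omega(x)\prod_a\E_xT_{a,\omega}(x)\Big]+O(\gamma).
\]

\emph{Step 2: the mean of each factor.}
By Wick's formula, $\E x^{\otimes m}-u^{\otimes m}$ is a sum of $O(1)$ tensors. Up to the order of its modes, each is $\Gamma^{\otimes i}\otimes u^{\otimes(m-2i)}$ for some $i\ge1$, and so has Frobenius norm at most $\gamma$. Taking $m=r$ gives $\E_\omega|\E_xb_\omega(x)-b_\omega(u)|=O(\gamma)$.

Now let $T=T_{a,\omega}$ and $m=m_a$, so that $c_{a,\omega}=\ip{T,(uu^\top+\Gamma)\otimes u^{\otimes(m-2)}}$. If $m=2$, this equals $\E T(x)$. If $m\ge3$, we claim that
\[
|\ip{T,\Gamma^{\otimes i}\otimes u^{\otimes(m-2i)}}|\le\gamma\qquad(i\ge1).
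\]
To see this, expand all but one copy of $\Gamma$ in its eigenbasis. Since $\tr\Gamma\le1$, we get a combination, of total weight at most $1$, of terms $\ip{T(z_1,\dots,z_{m-2},\cdot,\cdot),\Gamma}$ with $\|z_j\|\le1$. Since $m-2\ge1$, each matrix $T(z_1,\dots,z_{m-2},\cdot,\cdot)$ has Frobenius norm at most $1$. This proves the claim, so both $\E T(x)$ and $c_{a,\omega}$ equal $T(u)+O(\gamma)$. Combining with Step 1, $\E G(x)=G^*+O(\gamma)$.

\emph{Step 3: normalization.}
The bounds in Step 1 give $|G(x)|\le\|x\|^q$ and $\|\nabla G(x)\|\le q\|x\|^{q-1}$. Let $\chi=\|x\|^2-1$. The polynomial $1-\lambda^q+\frac q2(\lambda^2-1)\lambda^q$ is divisible by $(\lambda-1)^2$. By homogeneity of $G$,
\[
\Big|G(x/\|x\|)-G(x)+\frac q2\,\chi\,G(x)\Big|\le O(1)\cdot(1+\|x\|)^q\chi^2.
\]
Since $\E\chi=0$, inequality \eqref{eq:cov} gives $\E[\chi G(x)]=O(\gamma)$ and $\E\chi^2=O(\gamma)$. Gaussian hypercontractivity for the quadratic $\chi$ then gives $\E\chi^4=O(\gamma^2)$. By Cauchy--Schwarz, the right side has expectation $O(\gamma)$.
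\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $L=\lfloor(\ell-2q)/6\rfloor$, so that $L\ge\ell/12\ge4$. The forms $G_i$ contain at most $Nq$ random tensors $T_{a,\omega}$ in total. For each of them, and each value $T$ that it takes with probability $w$, include all the matrices $\sqrt{w/(Nq)}\;T(\cdot,\cdot,e_I)$ in one finite list. By \eqref{eq:slices}, this list satisfies the hypothesis of Theorem~\ref{thm:fix}.

Apply that theorem with $D=2q+2L$, and then apply Lemma~\ref{lem:gcr} to every component. By Jensen's inequality, splitting a component does not increase the average variance of $Y$. So the restriction of $\xi$ to degree $2q$ is a finite mixture $\sum_\zeta\pi_\zeta\,\zeta$ with
\[
\sum_\zeta\pi_\zeta\gamma_\zeta^2\le\frac2L,\qquad\sum_\zeta\pi_\zeta\tau_\zeta^2\le\frac{1100Nq}L,
\]
where the second bound holds for each form $G_i$. Define $\nu$ by drawing $\zeta\sim\pi$, drawing $x\sim N(u_\zeta,\Gamma_\zeta)$, and returning $x/\|x\|$. The theorem follows from Lemmas~\ref{lem:pseudo} and~\ref{lem:gauss} and Cauchy--Schwarz.
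\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We may translate and rescale $X\sim p$. In the Poincar\'e case, take $\mu=0$ and $\sigma=1$. By Lemma~\ref{lem:tame} and closure under products, all the polynomials $\prod_iM_{r_i}(v)$ with $\sum_ir_i\le q$ are combinations of $O_q(1)$ tame forms, with coefficients of size $O_q(1)$. Theorem~\ref{thm:round} gives the result.

In the sub-Gaussian case, take $\mu=0$ and $\sigma=1/(2c_*)$. Let $X_j=\E[X\mid\mathcal F_j]$, where the $\mathcal F_j$ are increasing finite $\sigma$-fields that generate $\sigma(X)$. By Jensen's inequality and Fact~\ref{fact:vh}, each $X_j$ satisfies the hypotheses of Fact~\ref{fact:hst}. So the same argument proves the theorem for $X_j$, with a constant independent of $j$. By martingale convergence, the moment tensors of $X_j$ converge to those of $X$. For fixed $d$ and $\xi$, we may therefore take $j$ so large that replacing $X_j$ by $X$ adds an error of at most $1/\sqrt\ell$, whatever $\nu$ is.
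\end{proof}

\paragraph{Proving Theorem~\ref{thm:main}.}
The first inequality of \eqref{eq:main} holds because point masses are pseudodistributions. Theorem~\ref{thm:all} gives the second for all $\ell$ above a threshold that depends only on $t$. For smaller $\ell$, we use $\|M_{2t}\|_{\sos_\ell}\le\|M_{2t}\|_{\sos_{2t}}\le C_t\sigma$, which is \cite[Theorem 4.1]{KS} in the Poincar\'e case and \cite[Theorem 1.6]{DHPT} in the sub-Gaussian case, and we enlarge $C_t$.

\paragraph{Finite samples.}
Take $\mu=0$, $\sigma=1$ and $\eta=1/\sqrt\ell$. In both cases $\Pr[\|x\|>C(\sqrt d+z)]\le6e^{-z}$. This follows from Fact~\ref{fact:conc} in the Poincar\'e case, and from a union bound over a net of the sphere in the sub-Gaussian case. Let $R=C(\sqrt d+2\log(12n/\delta))$, so that $\Pr[\|x\|>R]\le\delta/(2n^2)$. Define
\[
H=I+\E\big[x^{\otimes t}(x^{\otimes t})^\top\big],\qquad\psi(x)=H^{-1/2}x^{\otimes t},\qquad Z(x)=\psi(x)\psi(x)^\top\mathbf 1[\|x\|\le R].
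\]
Then $0\preceq Z\preceq R^{2t}I$ and $\E Z^2\preceq R^{2t}I$. The matrix Bernstein inequality \cite{Tro} gives
\[
\Pr\Big[\Big\|\frac1n\sum_iZ(x_i)-\E Z\Big\|_{\op}>\frac\eta2\Big]\le2d^t\exp\big(-cn\eta^2/R^{2t}\big).
\]
By Cauchy--Schwarz, $\|\E Z-\E\psi\psi^\top\|_{\op}\le(\E\|x\|^{4t})^{1/2}/n\le C_td^t/n$. With probability at least $1-\delta/2$, no sample is truncated. So under \eqref{eq:samples}, with probability at least $1-\delta$,
\[
\Big\|\frac1n\sum_i\psi(x_i)\psi(x_i)^\top-\E\psi\psi^\top\Big\|_{\op}\le\eta.
\]
Testing this against $H^{1/2}v^{\otimes t}$ gives $\pm(\hat M_{2t}(v)-M_{2t}(v))\psos\eta(1+M_{2t}(v))$ in degree $2t$. The right side has pseudoexpectation at most $C_t\eta$. Together with \eqref{eq:main}, this completes the proof of Theorem~\ref{thm:main}. \qed

\section{Robust Clustering}

The clustering theorem of \cite{KS} is stated for certificates of degree exactly $2t$. To use Theorem~\ref{thm:main} we need a version for degree $\ell$, and we give a short proof of one. It relies on two known ideas: working with differences of pairs of points \cite{DKKPP}, and resilience \cite{SCV}.

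\begin{proposition}\label{prop:cluster}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $x_1,\dots,x_n$ consist of clusters $I_1,\dots,I_k$, each of size at least $\alpha n$, and at most $\varepsilon n$ outliers, where $\varepsilon\le c_0\alpha$. Suppose there are points $\mu_a$, at pairwise distance at least $\Delta\ge C_0B\alpha^{-1/t}$, such that $\|\frac1{|I_a|}\sum_{i\in I_a}(x_i-\mu_a)^{\otimes2t}\|_{\sos_\ell}\le B$. Put $\theta=(4B/\Delta)^{2t}$ and $\eta=(\varepsilon+2\theta)/\alpha$. Then, given $B,\Delta,\alpha,\varepsilon$, one can find the mean of every $I_a$ up to error $O(B\eta^{1-1/(2t)})$ in time $(nd)^{O(\ell)}$.
\end{proposition}

Corollary~\ref{cor:cluster} follows. By Theorem~\ref{thm:main} and the choice of $\ell$, with probability at least $1-\delta$ all components satisfy the hypothesis with $2B$ in place of $B$.

Write $\Psi_\xi(z)=\pE_\xi\ip{z,v}^{2t}$. Nonnegative binary forms are sums of squares, so $\Psi_\xi(z+z')\le2^{2t-1}(\Psi_\xi(z)+\Psi_\xi(z'))$. The programs below impose a linear constraint for every degree-$\ell$ pseudodistribution $\xi$, and hence for every true direction. They are convex, with a semidefinite program as separation oracle. We ignore numerical precision, which affects only the constants.

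Call a probability vector $\pi$ on the points \emph{$B$-bounded} if its central moment tensor has $\|M_{2t}\|_{\inj}\le B$. By H\"older's inequality, conditioning such a $\pi$ on a set of mass $\beta$ moves its mean by at most $B\beta^{-1/(2t)}$. If $\beta\ge1/2$, applying this to the complement improves the bound to $2B(1-\beta)^{1-1/(2t)}$.

\subsection{Outlier Removal}

Given $\pi$, $B$ and $\beta\le1/16$, the procedure $\textsc{Trim}(\pi,B,\beta)$ looks for $W\in[0,1]^{n\times n}$ with
\[
\sum_{i,j}\pi_i\pi_jW_{ij}\ge1-2\beta,\qquad
\sum_{i,j}\pi_i\pi_jW_{ij}\Psi_\xi(x_i-x_j)\le(2B)^{2t}\quad\text{for all }\xi.
\]
If it succeeds, it returns $\pi$ conditioned on $S=\{i:\sum_j\pi_jW_{ij}\ge3/4\}$.

\begin{lemma}\label{lem:trim}
\textsc{Trim} succeeds if there are a set $I$ and a point $\mu$ with $\pi(I)\ge1-\beta$ and $\sum_{i\in I}\pi_i\Psi_\xi(x_i-\mu)\le B^{2t}$ for all $\xi$. Whenever it succeeds, $\pi(S)\ge1-8\beta$ and the output is $8B$-bounded.
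\end{lemma}

\begin{proof}
For the first claim, let $W$ be the indicator of $I\times I$. The bound $\pi(S)\ge1-8\beta\ge1/2$ is Markov's inequality. Fix a unit vector $v$ and let $h_i=\sum_j\pi_jW_{ij}\ip{x_i-x_j,v}^{2t}$. For $i,i'\in S$ we have $\sum_j\pi_j\min(W_{ij},W_{i'j})\ge1/2$. Averaging over $j$ with these weights gives $\ip{x_i-x_{i'},v}^{2t}\le2^{2t}(h_i+h_{i'})$. When $i$ and $i'$ are drawn independently from the output, the right side has expectation at most $4(4B)^{2t}\le(8B)^{2t}$. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proving Proposition~\ref{prop:cluster}}

We will use $k\le1/\alpha$ and $\theta\le16\alpha^2/C_0^2$.

\emph{Step 1: one good row for each cluster.}
Find a symmetric matrix $P$, with entries in $[0,1/(\alpha n)]$, row sums at most $1$ and total sum at least $(1-\varepsilon)n$, such that
\[
\sum_{i,j}P_{ij}\Psi_\xi(x_i-x_j)\le(2B)^{2t}n\qquad\text{for all }\xi.
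\]
The matrix equal to $1/|I_a|$ on each $I_a\times I_a$, and $0$ elsewhere, is feasible.

Fix $a\ne b$ and project onto the direction of $\mu_a-\mu_b$. By Markov's inequality, at most $\theta n$ points of $I_a\cup I_b$ lie at distance $\Delta/4$ or more from their own center in this projection. Their rows and columns carry mass at most $\theta n$ within $I_a\times I_b$. The remaining pairs in $I_a\times I_b$ are at least $\Delta/2$ apart, so they also carry mass at most $\theta n$. Allowing $\varepsilon n$ for outlier columns and $\varepsilon n$ for deficient row sums,
\[
\sum_{i,j\in I_a}P_{ij}\ge|I_a|-2\varepsilon n-2k\theta n\ge\tfrac{15}{16}|I_a|.
\]
So for every $a$, some row puts mass at least $15/16$ on $I_a$. Call such a row \emph{good for $a$}.

\emph{Step 2: rough centers.}
Normalize each row with sum at least $1/2$ to a probability vector $\pi$, and run $\textsc{Trim}(\pi,B',1/16)$ with $B'=(2/\alpha)^{1/(2t)}B$. Since $\pi_j\le2/(\alpha n)$, this succeeds on good rows. Any output $\pi'$ has entries at most $4/(\alpha n)$, so it gives the outliers mass at most $1/2$. Hence $\pi'(I_b)\ge\alpha/2$ for some $b$. If the row is good for $a$, we may take $b=a$.

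Condition $\pi'$ on $I_b$. By Lemma~\ref{lem:trim}, this moves the mean by at most $8B'(2/\alpha)^{1/(2t)}$. The conditioned vector has entries at most $8/(\alpha^2|I_b|)$, so its mean is within $B(8/\alpha^2)^{1/(2t)}$ of $\mu_b$. Thus the mean of $\pi'$ is within $O(B\alpha^{-1/t})\le\Delta/20$ of $\mu_b$. A maximal $\Delta/2$-separated subset of these means therefore contains exactly one point $z_a$ for each $a$, and $\|z_a-\mu_a\|\le\Delta/20$.

\emph{Step 3: refinement.}
Let $V_a$ be the set of points whose nearest rough center is $z_a$. A point of $I_a$ that falls in $V_b$, $b\ne a$, deviates from $\mu_a$ by at least $\Delta/4$ in the direction of $z_b-z_a$. There are at most $\theta|I_a|$ such points, so
\[
|V_a\triangle I_a|\le k\theta|I_a|+\theta n+\varepsilon n\le\eta|I_a|.
\]
Run \textsc{Trim} on the uniform distribution on $V_a$ with parameters $2B$ and $2\eta$. By Lemma~\ref{lem:trim} it succeeds, and returns the uniform distribution on a $16B$-bounded set $S_a$. The set $I_a$ is $2B$-bounded, and $S_a\cap I_a$ is a $1-O(\eta)$ fraction of both sets. Their means therefore differ by $O(B\eta^{1-1/(2t)})$. We output the mean of $S_a$. \qed

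\begin{thebibliography}{99}\small
\bibitem{BE} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
\bibitem{BaK} K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\bibitem{BBH} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}, 2012.
\bibitem{BKS} B.~Barak, J.~Kelner and D.~Steurer. Rounding sum-of-squares relaxations. \emph{STOC}, 2014.
\bibitem{BRS} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{BGMZ} J.-B.~Bardet, N.~Gozlan, F.~Malrieu and P.-A.~Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. \emph{Bernoulli}, 2018.
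\bibitem{BK} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.}, 2002.
\bibitem{BKL} P.~Bizeul, B.~Klartag and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem{BL} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields}, 1997.
\bibitem{CS} J.~Chen and D.~Sanz-Alonso. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084.
\bibitem{DHPT} I.~Diakonikolas, S.~Hopkins, A.~Pensia and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
\bibitem{DKKPP} I.~Diakonikolas, D.~Kane, S.~Karmalkar, A.~Pensia and T.~Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. arXiv:2206.05245.
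\bibitem{DPS} A.~Doherty, P.~Parrilo and F.~Spedalieri. Complete family of separability criteria. \emph{Phys. Rev. A}, 2004.
\bibitem{FF} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.}, 2021.
\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 2001.
\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
\bibitem{HW} P.~Hausladen and W.~Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J. Modern Optics}, 1994.
\bibitem{HT} S.~Hopkins and S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
\bibitem{HST} D.~Hua, A.~Song and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.
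\bibitem{JWX} F.~G.~Jeronimo, P.~Wu and H.~Xu. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594.
\bibitem{KS} P.~Kothari and J.~Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.
\bibitem{LW} K.~Li and A.~Winter. Squashed entanglement, $k$-extendibility, quantum Markov chains, and recovery maps. \emph{Found. Phys.}, 2018.
\bibitem{LdW} H.-H.~Lin and R.~de Wolf. Getting almost all the bits from a quantum random access code. arXiv:2506.01903.
\bibitem{MLW} H.~Mishra, L.~Lami and M.~Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.
\bibitem{Miy} M.~Miyamoto. Near-optimal gap amplification for nonnegative unentangled quantum proofs. arXiv:2608.07986.
\bibitem{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
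\bibitem{SCV} J.~Steinhardt, M.~Charikar and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem{Sto} A.~Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.
\bibitem{Tro} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:lower}}

We encode a random 4XOR instance in a fourth cumulant. Let $D$ be a large absolute integer constant. Draw $Dd$ independent clauses, each a uniform $4$-subset $S\subseteq[d]$ with a uniform sign $b_S$. Let $f(y)=\sum_Sb_S\prod_{i\in S}y_i$, and let $d_i$ be the number of clauses containing $i$.

\begin{fact}[\cite{Gri,Sch}]\label{fact:xor}
For every $D$ there is $c_D>0$ such that, with probability $1-o(1)$ as $d\to\infty$, some pseudodistribution of degree at least $c_Dd$ over $z\in\{\pm1\}^d$ has $\pE f(z)=Dd$.
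\end{fact}

\begin{lemma}\label{lem:sound}
If $D$ is large enough, then with probability $1-o(1)$ every $y\in\R^d$ satisfies $f(y)\le\frac1{24}\sum_i(d_i+D)y_i^4$.
\end{lemma}

\begin{proof}
First fix $y\in\{0,\pm1\}^d$ with $s\ge1$ nonzero entries. Put $h=\log(ed/s)$ and $\lambda=h/\sqrt D$. Each clause contributes a uniform sign with probability at most $(s/d)^4$, and $0$ otherwise. Using $\cosh\lambda-1\le\lambda^2e^\lambda/2$, $e^\lambda\le ed/s$ and $sh\le d$, we get
\[
\log\E e^{\lambda f(y)}\le Dd\,(s/d)^4\lambda^2e^\lambda/2\le\tfrac e2\,s\,(sh/d)^2\le2s.
\]
So $\Pr[f(y)>6\sqrt D\,s]\le e^{-4sh}$. There are at most $e^{2sh}$ such vectors $y$, and $\sum_{s=1}^d(s/ed)^{2s}=o(1)$. Since $f$ is multilinear, with probability $1-o(1)$ we have
\begin{equation}\label{eq:flat}
f(y)\le6\sqrt D\,\|y\|_\infty^4\,|\mathrm{supp}(y)|\qquad\text{for all }y\in\R^d.
\end{equation}

Now let $y$ be arbitrary. Give each nonzero coordinate the level $\lfloor\log_{24}|y_i|\rfloor$. Group the levels into bands of $24$ consecutive integers, with a uniformly random offset. Within a band, the magnitudes differ by a factor of at most $24^{24}$. By \eqref{eq:flat}, the clauses lying inside a single band contribute at most $6\cdot24^{96}\sqrt D\sum_iy_i^4$ in total. For large $D$ this is at most $\frac D{24}\sum_iy_i^4$.

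It remains to bound the clauses that are split between bands. If $\min_{i\in S}|y_i|\le\frac1{24}\max_{i\in S}|y_i|$, then $S$ contributes at most $\frac1{24}\sum_{i\in S}y_i^4$ in absolute value. Otherwise its levels differ by at most one, so it is split with probability at most $1/24$, and the same bound holds in expectation over the offset. Summing over $S$ gives $\frac1{24}\sum_id_iy_i^4$.
\end{proof}

Choose $d=O(\ell)$ and an instance for which Lemma~\ref{lem:sound} holds and Fact~\ref{fact:xor} gives degree at least $\ell$. For each clause, let $Z_S$ be uniform on the sign vectors in $\{\pm1\}^S$ with product $b_S$, extended by zeros to $\R^d$. Let $Z$ be the sum of the $Z_S$ and of $D$ uniform vectors in $\{\pm1\}^d$, all independent. Then $Z$ has covariance $\Sigma=\mathrm{diag}(d_i+D)$, and $\tr\Sigma=5Dd$. Cumulants add, so the fourth cumulant of $\ip{Z,y}$ is
\[
\kappa(y)=24f(y)-2\sum_i(d_i+D)y_i^4.
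\]
By Lemma~\ref{lem:sound}, $\kappa(y)\le0$ for all $y$.

Let $X=(\Sigma^{-1/2}Z+g)/\sqrt2$, where $g\sim N(0,I)$ is independent of $Z$. Then $X$ is isotropic. We can write $\Sigma^{-1/2}Z=UV$, where $V$ lists the independent blocks (each of dimension $4$ or $1$) and $UU^\top=I$. So $X$ has the law of $U(V+g')/\sqrt2$ for a standard Gaussian $g'$. Each block of $V+g'$ has one of three fixed laws. Each is the Gaussian convolution of a compactly supported law, and is therefore $O(1)$-sub-Gaussian and $O(1)$-Poincar\'e \cite{BGMZ}. Both properties pass to independent products and to linear contractions, so $X$ has them too.

On the unit sphere, $M_4(v)=3+\frac14\kappa(\Sigma^{-1/2}v)\le3$. On the other hand, take $z$ from Fact~\ref{fact:xor} and put $v=\Sigma^{1/2}z/\sqrt{5Dd}$. This defines a degree-$\ell$ pseudodistribution on the sphere, and
\[
\pE M_4(v)=3+\frac14\cdot\frac{24Dd-10Dd}{(5Dd)^2}=3+\frac7{50Dd}\ge3+\frac c\ell.\qquad\qed
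\]

\end{document}
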